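# ON DISTANCES AND OPTIMAL VALUES THAT ARE EASIER TO ESTIMATE THAN THE SIGNAL

Claude

*Autonomous unpublished manuscript*

A vector in $\mathbb R^d$ is observed in Gaussian noise. Consider a closed convex set that meets a coordinate box whenever it does so on every $k$ coordinates. Examples are the monotone cone of any partial order and the cone of convex functions on any design of fixed dimension. For fixed $k$ and $1<r<\infty$, we prove that the $\ell_r$-distance to such a set can be estimated with risk of smaller order than the signal itself, uniformly over signals and sets.

This follows from a theorem on convex programs with a separable, locally Lipschitz objective, any number of $k$-sparse constraints, and bounded primal and dual solutions. Their optimal values are consistently estimable at every fixed noise level. The proof gives no rate.

The distance theorem fails for $r=1$, and it fails for sets that are merely defined by sparse inequalities. It also fails in continuous time. For each $1\le r<\infty$ we construct a cone in $C[0,1]$, defined by nonnegativity of averages over boundedly many points, for which the plug-in rate is minimax on every Hölder ball. This answers a question of Juditsky and Nemirovski in the negative.

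*AMS subject classifications.* 62G05, 62C20, 90C25.

*Key words and phrases.* Nonsmooth functionals, shape constraints, Helly property, optimal value, minimax risk.

## 1. Introduction

Suppose that an unknown signal $\theta\in\mathbb R^d$ is seen through the observations

$$Y_i=\theta_i+\sigma\xi_i,\qquad i=1,\dots,d, \tag{1}$$

where the $\xi_i$ are independent $N(0,1)$ variables and $\sigma$ is known. We use the normalized norms $\|x\|_r=(d^{-1}\sum_i|x_i|^r)^{1/r}$. We write $r'$ for the conjugate exponent, $x\cdot y$ for the ordinary scalar product, and $|x|$ for the vector of absolute values. Given a nonempty closed convex set $\mathcal M\subset\mathbb R^d$, we want to estimate

$$\Phi_r[\theta]=\min\{\|\theta-x\|_r : x\in\mathcal M\}.$$

The minimax risk is

$$\mathcal R_r(\mathcal M)=\inf_{\widehat F}\ \sup_{\theta\in\mathbb R^d}E\big|\widehat F(Y)-\Phi_r[\theta]\big|.$$

Since $\Phi_r$ is 1-Lipschitz, the plug-in estimate $\Phi_r[Y]$ has risk $O(\sigma)$. This is also the order of the minimax risk for $\theta$ itself. We ask when $\mathcal R_r(\mathcal M)=o(\sigma)$ as $d\to\infty$.

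The question comes from Juditsky and Nemirovski [9], who worked in the model

$$dX(t)=f(t)\,dt+n^{-1/2}\,dW(t),\qquad t\in[0,1], \tag{2}$$

with $f$ in a Hölder ball of smoothness $\beta$. They studied the $L_r$-distance to the cones defined by sign, monotonicity ($\beta\ge1$) and concavity ($\beta\ge2$). For these cones they showed that the plug-in rate $n^{-\beta/(2\beta+1)}$ can be improved by at most a power of $\ln n$. They obtained an improvement for the sign constraint and left the other two cases open. They also asked whether every convex Lipschitz functional admits an improvement. Is this a "law of nature," or does it only reflect the simplicity of the known examples?

We identify a general property that guarantees an improvement in model (1).

**DEFINITION.** The set $\mathcal M$ has *box Helly number at most $k$* if a box $\prod_i[l_i,u_i]$ meets $\mathcal M$ whenever, for every $S\subset\{1,\dots,d\}$ with $|S|\le k$, some $x\in\mathcal M$ satisfies $l_i\le x_i\le u_i$ for all $i\in S$.

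The usual shape constraints have this property with $k$ independent of $d$.

(i) *Difference constraints* $x_i-x_j\le b_{ij}$ have $k=2$. They include monotonicity for any partial order and the Lipschitz condition for any metric. Indeed, replace the $b_{ij}$ by shortest path lengths, with $b_{ii}=0$. If $l_i-u_j\le b_{ij}$ for all $i,j$, then $x_i=\min_j(u_j+b_{ij})$ is a feasible point of the box.

(ii) *Convexity* on an arbitrary design $t_1,\dots,t_d\in\mathbb R^D$ has $k=D+2$. The box meets the cone exactly when the lower convex envelope of the points $(t_j,u_j)$ is at least $l_i$ at each $t_i$. By Carathéodory's theorem, each value of the envelope involves at most $D+1$ points.

(iii) *Packing or covering constraints*, that is, any family of inequalities $a\cdot x\le b$ (or any family $a\cdot x\ge b$) in which $a\ge0$ has at most $k$ nonzero entries. Only one corner of the box has to be checked.

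Our main result, Theorem 1, is that for fixed $k$ and $1<r<\infty$,

$$\sup_{\mathcal M}\ \mathcal R_r(\mathcal M)/\sigma\to0\qquad(d\to\infty), \tag{3}$$

where the supremum is over all sets of box Helly number at most $k$. The signal is unrestricted, and each coordinate may enter arbitrarily many constraints. We derive (3) from Theorem 2, which concerns optimal values of sparse convex programs and allows non-Gaussian noise.

Theorems 3 and 4 show where the principle stops. It is false for $r=1$. It is false if the Helly property is weakened to a description by sparse inequalities, even by $O(d)$ of them. Its analogue in model (2) is false as well, so the general question of [9] has a negative answer.

These results relate to earlier work as follows.

1. For nonsmooth functionals such as the $L_1$-norm, improvements on the plug-in rate rest on polynomial approximation; see Lepski, Nemirovski and Spokoiny [13], Cai and Low [6], and Han, Jiao and Mukherjee [8]. As in the positive result of [9], the functional is built from a sum or an integral of a function of one variable. Valiant and Valiant [19] obtained the corresponding gain for symmetric functionals of a discrete distribution. The distances in (3) are in general neither additive nor symmetric.

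2. For testing a general convex hypothesis in model (1) with $r=2$, Blanchard, Carpentier and Gutzeit [4] give the upper bound $O(\sigma)$. For the orthant they give a lower bound of order $\sigma(\ln d)^{-3/2}$, so the convergence in (3) cannot be polynomial in $d$ for $r=2$. In the sampling model, Aliakbarpour et al. [1] test monotonicity with a sublinear sample on bipartite orders of bounded degree. Their bound for a general order is linear.

3. Gupta, Huang and Rusmevichientong [7] study optimization with many noisy coefficients at a fixed noise level. They estimate the performance of data-driven decisions, and their uniform bounds concern weakly coupled problems. Our target is the optimal value of the noiseless problem.

The proof of Theorem 2 borrows several ideas. Conditioning on a few random coordinates to remove dependence is the pinning method of Montanari [15] and of Raghavendra and Tan [17]. The order in which constants are chosen follows strong regularity arguments [2]. Separating important constraints from diffuse ones resembles a device used for stochastic matching [3]. Local approximation of optimal values goes back to [11, 16]. The new step reduces an arbitrary $k$-sparse convex system to one of bounded degree, using only $o(d)$ bits of information about the signal.

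The upper bounds are existence results, with no explicit rate and no efficient algorithm. In model (2) we obtain an improvement only for monotonicity with $\beta\le1$, though in every dimension. Concavity and smoother classes in that model are not treated here.

Section 2 states the upper bounds and Section 3 the lower bounds. The proofs occupy Sections 4–7.

## 2. Improving on the plug-in estimate

**THEOREM 1.** *Let $k\ge1$ and $1<r<\infty$. There is a sequence $\varepsilon_d=\varepsilon_d(k,r)\to0$ such that*

$$\mathcal R_r(\mathcal M)\le\varepsilon_d\,\sigma$$

*for every $\sigma>0$ and every nonempty closed convex $\mathcal M\subset\mathbb R^d$ of box Helly number at most $k$. For sets given by difference constraints, the same holds with $r=1$.*

**COROLLARY.** *Consider model (2) on $[0,1]^D$, with $f$ in a Hölder ball of smoothness $0<\beta\le1$. For $1\le r<\infty$, the minimax risk of estimating the $L_r$-distance from $f$ to the cone of coordinatewise nondecreasing functions is $o(n^{-\beta/(2\beta+D)})$.*

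We now describe the more general setting. Let $I\subset[0,1]$, and let $(Q_t)_{t\in I}$ be a dominated family of distributions with the following property.

**(N)** For every integer $s\ge1$ and every $\varepsilon>0$, there is a bounded measurable $g$ with $\sup_{t\in I}|\int g\,dQ_t-t^s|\le\varepsilon$.

This holds for $N(t,\sigma^2)$ with any $\sigma$, and for the Poisson law of mean $\lambda t$ with any $\lambda>0$. In both cases one truncates the unbiased polynomial estimate of $t^s$.

We observe independent variables $Y_i\sim Q_{\theta_i}$, where $\theta$ belongs to a known set $\Theta\subset I^d$. The quantity to be estimated is

$$\Psi[\theta]=\inf\Big\{c(\theta,x)=\frac1d\sum_{i=1}^dc_i(\theta_i,x_i)\ :\ \ell_e(x)=a_e\cdot x-b_e\le0\ \text{ for all }e\in\mathcal E\Big\}. \tag{4}$$

The costs and constraints are known, and the index set $\mathcal E$ is arbitrary. Let $k\ge1$, $1\le r<\infty$ and $K\ge1$. We call the program *$(k,r,K)$-regular on $\Theta$* if three conditions hold.

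**(C1)** Each $c_i(t,\cdot)$ is convex, and for $t,t'\in[0,1]$ and $u,u'\in\mathbb R$,
$$|c_i(t,u)-c_i(t',u')|\le K(1+|u|+|u'|)^{r-1}(|t-t'|+|u-u'|).$$

**(C2)** Each $a_e$ has at most $k$ nonzero entries.

**(C3)** For every $\theta\in\Theta$ there are a feasible point $x$ and finitely supported multipliers $w_e\ge0$ such that
$$\|x\|_r\le K,\qquad \Big\|\sum_ew_e|a_e|\Big\|_{r'}\le K,$$
$$c(\theta,x)\le c(\theta,z)+\frac1d\sum_ew_e\ell_e(z)+\frac1d\qquad\text{for all }z\in\mathbb R^d.$$

Condition (C3) asks for a nearly optimal primal–dual pair of bounded size.

**THEOREM 2.** *Fix $k,r,K$ and a family $(Q_t)$ satisfying (N). There is a sequence $\varepsilon_d\to0$ such that every program which is $(k,r,K)$-regular on a set $\Theta\subset I^d$ satisfies*

$$\inf_{\widehat\Psi}\ \sup_{\theta\in\Theta}E\big|\widehat\Psi(Y)-\Psi[\theta]\big|\le\varepsilon_d.$$

**REMARK.** The noise level is fixed, so in general neither $\theta$ nor an optimal solution can be estimated consistently. One example is the fractional vertex cover problem with noisy weights $\theta_i\in[0,1]$, on any hypergraph whose edges have at most $k$ vertices. There (C3) follows from linear programming duality. Since $\mathcal E$ may be infinite, nonlinear convex constraints on $k$ variables are also allowed.

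## 3. When the plug-in estimate is optimal

Both hypotheses of Theorem 1 are needed.

**THEOREM 3.** *There is an absolute constant $c>0$ such that each of the following holds for infinitely many $d$ and every $\sigma>0$.*

(a) *There is a polytope $\mathcal M\subset\mathbb R^d$, defined by $O(d)$ linear constraints with at most three nonzero coefficients each, such that $\mathcal R_r(\mathcal M)\ge c\sigma$ for all $1\le r<\infty$.*

(b) *There is a polyhedral cone $\mathcal M\subset\mathbb R^d$ of box Helly number at most $4$ such that $\mathcal R_1(\mathcal M)\ge c\sigma$.*

In model (1) there are as many optimization variables as noisy coordinates. In model (2), a cone may have structure on scales far below the statistical resolution. This is enough to destroy the improvement.

**THEOREM 4.** *For every $1\le r<\infty$ there are an integer $k$ and a closed convex cone $\mathcal M\subset C[0,1]$, defined by a family of inequalities*

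$$\sum_{i=1}^ka_i\,g(t_i)\ge0,\qquad a_i\ge0,\quad t_i\in[0,1], \tag{5}$$

*with the following property. For every $\beta>0$ and every Hölder ball $\Sigma$ of smoothness $\beta$ centered at zero, there is $c>0$ such that in model (2), for all large $n$,*

$$\inf_{\widehat F}\ \sup_{f\in\Sigma}E\Big|\widehat F-\inf_{g\in\mathcal M}\|f-g\|_{L_r}\Big|\ge c\,n^{-\beta/(2\beta+1)}.$$

The cone does not depend on $n$ or on $\Sigma$. It is the continuous version of example (iii).

## 4. Proof of Theorem 2

We compare two signals $\theta,\theta'$ drawn independently from the same posterior distribution. The value of a convex program of bounded degree can be estimated with exponentially small error probability. Such a value is therefore nearly the same at $\theta$ and $\theta'$, even if the program is chosen using $o(d)$ bits of information about the two signals.

We use that freedom to build a program of bounded degree with two properties. The solution for $\theta'$ is nearly feasible for it, and its constraints nearly imply those that carry the multipliers for $\theta$. This forces $\Psi[\theta]\le\Psi[\theta']+o(1)$.

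### 4.1. Setup

We discard the constraints with $a_e=0$ and rescale the others so that $\sum_i|a_{ei}|=1$. By (C1) and (C3), each $\Psi$ has bounded range on $\Theta$.

For a dominated experiment with a compact action interval and continuous loss, the minimax risk is the supremum of the Bayes risks over finitely supported priors [12, Chapter 2]. Suppose the theorem fails. Then, along a sequence $d\to\infty$, there are regular programs and finitely supported priors whose Bayes risks stay bounded away from zero.

Draw $\theta$ from the prior, then $Y$, and then an independent $\theta'$ from the posterior given $Y$. Both $(\theta,Y)$ and $(\theta',Y)$ follow the model. By symmetry, the Bayes risk is at most

$$E|\Psi[\theta]-\Psi[\theta']|=2E(\Psi[\theta]-\Psi[\theta'])_+ .$$

Throughout this section, "lim" and $o(\cdot)$ refer to a fixed free ultrafilter on the sequence of dimensions. We obtain a contradiction by proving

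$$\lim E(\Psi[\theta]-\Psi[\theta'])_+=0. \tag{6}$$

We twice use a diagonal principle. Suppose that $\lim a_d(t)=a(t)$ for each integer $t$ and that $a(t)\to a$. Then there are integers $t_d$ with $\lim t_d=\infty$ and $\lim a_d(t_d)=a$. It suffices to take the largest $t\le d$ with $|a_d(t)-a(t)|\le1/t$.

Enlarge the probability space by countably many independent uniform variables. A discrete random element, depending on $d$, is called *negligible* if its Shannon entropy is $o(d)$. Pairs and functions of negligible elements are negligible.

### 4.2. Programs of bounded degree

Call a function $V$ on $[0,1]^d$ *$C$-local* if

$$V(t)=\min_{z\in[-C_0,C_0]^d}\ \frac1d\sum_{i=1}^d\varphi_i(t_i,z_{E_i}),$$

where $C_0\le C$, each $|E_i|\le C$, each index belongs to at most $C$ of the sets $E_i$, and each $\varphi_i$ is $C$-Lipschitz and convex in $z$.

**LEMMA 4.1.** *Fix $C$, and let $V$ be a negligible random $C$-local function. Then $\lim E|V(\theta)-V(\theta')|=0$.*

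**PROOF.** First let $V$ be deterministic, and fix $\varepsilon>0$. After subtracting constants, the $\varphi_i$ are bounded in terms of $C$. In this proof, "bounded" means bounded in terms of $C$, $\varepsilon$ and the family $(Q_t)$.

*Step 1.* Apply the projected subgradient method to $\sum_i\varphi_i$, starting from zero. Select the subgradient of each $\varphi_i$, of norm at most $C$, by a fixed rule depending only on its arguments. The subgradients of the sum have Euclidean norm at most $C^2\sqrt d$, and the box has diameter at most $2C\sqrt d$.

With the standard constant step size, the average of $T$ iterates attains $V(t)$ within $2C^3/\sqrt T$ [5, Theorem 3.2]. Each iteration passes information only between indices that share a set $E_i$. A bounded $T$ therefore gives

$$\Big|V(t)-\frac1d\sum_i\psi_i(t_{U_i})\Big|\le\varepsilon\qquad\text{for all }t.$$

Here the functions $\psi_i$, the sizes $|U_i|$, and the number of sets $U_i$ containing a given index are all bounded.

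*Step 2.* Replace the $t_j$ by independent variables $\mathrm{Bin}(m,t_j)/m$ and take expectations. This changes $V$ by at most $C/\sqrt m\le\varepsilon$, for a bounded $m$. It turns each $\psi_i$ into a polynomial with bounded degree and bounded coefficients.

Now replace each power $t_j^s$ by a bounded function of $Y_j$ supplied by (N). If the accuracy in (N) is high enough, independence gives an estimate $\widehat V$ with bias at most $3\varepsilon$. Changing one $Y_j$ changes $\widehat V$ by $O(1/d)$. By the bounded differences inequality,

$$P_t\{|\widehat V-V(t)|>4\varepsilon\}\le2e^{-\kappa d}\qquad(t\in I^d), \tag{7}$$

where $\kappa>0$ does not depend on $V$ or $d$.

*Step 3.* Let $V$ be random and negligible. At most $e^{\kappa d/2}$ of its values have probability at least $e^{-\kappa d/2}$. By Markov's inequality, $V$ takes one of these values with probability $1-o(1)$. Apply (7) to all of them, once for $(\theta,Y)$ and once for $(\theta',Y)$. We get $|V(\theta)-V(\theta')|\le8\varepsilon$ with probability $1-o(1)$. The difference never exceeds $C$, and $\varepsilon$ is arbitrary. $\square$

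### 4.3. Removing the large coordinates

Let $x$ be the feasible point that (C3) assigns to $\theta'$. Let $w$ be the multipliers that it assigns to $\theta$. Then

$$c(\theta',x)\le\Psi[\theta']+\frac1d,\qquad \Psi[\theta]\le c(\theta,z)+\frac1d\sum_ew_e\ell_e(z)+\frac1d\quad\text{for all }z. \tag{8}$$

Our normalization gives $d^{-1}\sum_ew_e\le K$. Put

$$\lambda_i=\sum_{e:\,a_{ei}\ne0}w_e,\qquad \zeta_i=|x_i|^r+\lambda_i,\qquad \lambda(J)=\frac1d\sum_{i\in J}\lambda_i .$$

Then $\|\zeta\|_1\le K^r+kK$. We split $\zeta$ into a sparse part and a uniformly integrable part, in the manner of Kadec and Pełczyński [10].

Apply the diagonal principle to $a_d(t)=d^{-1}E\sum_i\zeta_i1\{\zeta_i\le t\}$, and let $H=\{i:\zeta_i>t_d\}$. Then $|H|\le(K^r+kK)d/t_d=o(d)$, and

$$\tau(t):=\lim\frac1d\,E\sum_{i\notin H}\zeta_i1\{\zeta_i>t\}\longrightarrow0\qquad(t\to\infty).$$

For every random set $J$ disjoint from $H$ and every $t$,

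$$\lim E\lambda(J)\le\tau(t)+t\,\lim E|J|/d. \tag{9}$$

Thus small sets outside $H$ carry little multiplier mass.

Fix $\varepsilon\in(0,1)$. Let $\tilde x_i$ be $x_i$ rounded toward zero to a multiple of $\varepsilon$. The pair $(H,\tilde x_H)$ takes $e^{o(d)}$ values, since $|H|=o(d)$ and $\sum_i|\tilde x_i|\le Kd$. So it is negligible.

Let $\Lambda=K^r\varepsilon^{1-r}$, so that

$$Ks\le\varepsilon+\Lambda s^r\qquad(s\ge0). \tag{10}$$

Choose $B\ge1$ with $\Lambda\tau(B^r)\le\varepsilon$. The vector $\delta_i=(|x_i|-B)_+1\{i\notin H\}$ then satisfies

$$\lim E\,\Lambda\|\delta\|_r^r\le\varepsilon,\qquad \lim E\|\delta\|_r\le2\varepsilon. \tag{11}$$

### 4.4. A saturated list of subsets

Write $S_e=\operatorname{supp}(a_e)\setminus H$. A *list* is a negligible random family $\mathcal T$ of nonempty sets of at most $k$ indices, with $|\mathcal T|\le Md$ for some constant $M$. Its *score* is

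$$s(\mathcal T)=\lim\frac1d\,E\sum_ew_e\,\#\{T\in\mathcal T:T\subset S_e\}\le2^kK.$$

Let $s^*$ be the supremum of the scores of all lists, over all $M$. Take a list with score at least $s^*-\varepsilon/B$, and modify it in three steps.

First delete the sets that meet $H$. This leaves the score unchanged.

Next let $J$ consist of the indices lying in at least $\Delta$ of the remaining sets, and delete all sets meeting $J$. We have $|J|\le kMd/\Delta$, and the score drops by at most $2^k\lim E\lambda(J)$. By (9), the drop is at most $\varepsilon/B$ for a large constant $\Delta$.

Finally add all singletons outside $H$.

In the resulting list $\mathcal T$ each index lies in at most $\Delta$ sets, and

$$s(\mathcal T)\ge s^*-2\varepsilon/B. \tag{12}$$

### 4.5. Labels and pinning

*Step 1: labels.* Let $B'\ge B$ be a multiple of $\varepsilon$. Put $Z_i=\tilde x_i$ if $|x_i|\le B'$, and $Z_i=*$ otherwise. These labels take $A=2B'/\varepsilon+2$ values.

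In Step 2 we construct a negligible element $\Gamma$ that determines $\Gamma_0=(H,\tilde x_H,\mathcal T)$. Given $\Gamma$ and $p\in(0,1)$, call a value of $Z_T$ *likely* if it contains no $*$ and has conditional probability at least $p$. Let $J_1$ be the union of those $T\in\mathcal T$ whose actual value $Z_T$ is not likely. Whatever $\Gamma$ is,

$$\lim E|J_1|/d\le k\Delta\big(B'^{-r}\tau(B'^r)+pA^k\big).$$

Using (9), choose $B'$ large and then $p$ small so that

$$\Lambda(2B')^r\lim E|J_1|/d\le\varepsilon,\qquad\lim E\lambda(J_1)\le\varepsilon/B. \tag{13}$$

Set $\gamma=p^{2k}/k^2$.

*Step 2: the choice of $\Gamma$.* Let $P_\eta$ be an independent random set that contains each index independently with probability $\eta$. Write $\operatorname{Ent}$ for the entropy of a conditional law, in nats, and put

$$h_d(\eta)=\frac1d\,E\sum_{T\in\mathcal T}\operatorname{Ent}(Z_T\mid\Gamma_0,P_\eta,Z_{P_\eta}),\qquad h(\eta)=\lim h_d(\eta).$$

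These functions are bounded and nonincreasing in $\eta$. The diagonal principle gives $\eta_d$ with $\lim\eta_d=0$ and $\lim h_d(\eta_d)=h(0+)$. Define

$$\Gamma=(\Gamma_0,P_{\eta_d},Z_{P_{\eta_d}}).$$

This element is negligible, because $\eta_d=o(1)$ and the alphabet is fixed. We write $I_\Gamma$ for mutual information under the conditional law given $\Gamma$.

*Step 3: most listed sets depend on few indices.* Say that a set $U$ *interacts with* $T\in\mathcal T$ if

$$U\cap T=\varnothing,\qquad|U|\le k,\qquad I_\Gamma(Z_T;Z_U)\ge\gamma.$$

For a constant $\eta\in(0,1/2)$, call $T$ *unstable* if $\lceil\eta^{-k}\rceil$ pairwise disjoint sets interact with it. Otherwise call it *stable*.

Let $P'$ be a fresh copy of $P_\eta$. If $T$ is unstable, then $P'$ contains one of these disjoint sets with probability at least $1-e^{-1}>1/2$. Revealing $(P',Z_{P'})$ therefore lowers the entropy of $Z_T$ by at least $\gamma/2$ on average.

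The union of $P'$ and $P_{\eta_d}$ is a random set of rate at most $\eta+\eta_d$. Hence the union $J_2$ of all unstable sets satisfies

$$\lim E|J_2|/d\le\frac{2k}\gamma\big(h(0+)-h(2\eta)\big).$$

By (9), we can fix $\eta$ so small that

$$\lim E\lambda(J_2)\le\varepsilon/B. \tag{14}$$

For each stable $T$, select by a fixed rule a maximal disjoint family of sets interacting with $T$. Let $N(T)$ be its union. Then $|N(T)|\le k\lceil\eta^{-k}\rceil$, and maximality gives

$$I_\Gamma(Z_T;Z_U)<\gamma\quad\text{whenever }|U|\le k\text{ and }U\cap(T\cup N(T))=\varnothing. \tag{15}$$

### 4.6. Most constraints follow from local ones

Consider the family

$$\mathcal T^+=\mathcal T\cup\{T\cup\{j\}:\ T\in\mathcal T\text{ stable},\ |T|<k,\ j\in N(T)\}.$$

It is determined by $\Gamma$ and has $O(d)$ members. So it is a list, and $s(\mathcal T^+)\le s^*$.

Call a constraint $e$ *bad* if $S_e$ meets $J_1\cup J_2$ or contains a member of $\mathcal T^+\setminus\mathcal T$. Call it *good* otherwise. By (12)–(14), the mass $W=d^{-1}\sum_{e\text{ bad}}w_e$ satisfies

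$$\lim EW\le4\varepsilon/B. \tag{16}$$

For $T\in\mathcal T$, let $\mathcal K_T\subset[-B',B']^T$ be the convex hull of the likely values of $Z_T$.

**LEMMA 4.2.** *If $e$ is good, then $S_e$ has a partition into sets $T_1,\dots,T_s\in\mathcal T$ with nonempty $\mathcal K_{T_j}$ and the following property. If $z_H=\tilde x_H$ and $z_{T_j}\in\mathcal K_{T_j}$ for all $j$, then $\ell_e(z)\le\varepsilon$.*

**PROOF.** Let $T_1$ be a maximal member of $\mathcal T$ inside $S_e$. Let $T_2$ be a maximal member inside $S_e\setminus T_1$, and so on. This exhausts $S_e$, because its singletons are listed. Since $S_e$ avoids $J_1\cup J_2$, each $T_j$ is stable and has a likely value.

The remainder $U_j=T_{j+1}\cup\dots\cup T_s$ does not meet $N(T_j)$. Otherwise some set $T_j\cup\{i\}$ with $i\in U_j$ would belong to $\mathcal T^+$. As $e$ is good, it would belong to $\mathcal T$, contradicting the maximality of $T_j$.

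Apply (15) and Pinsker's inequality to each pair $(T_j,U_j)$. Given $\Gamma$, the law of $(Z_{T_1},\dots,Z_{T_s})$ is then within total variation distance $k\sqrt{\gamma/2}<p^k$ of the product of its marginals. Consequently every combination of likely values has positive conditional probability.

Such a combination is thus realized by some feasible point $x^\sharp$ in an outcome with the same $\Gamma$, and hence with the same $(H,\tilde x_H)$. On $\operatorname{supp}(a_e)$, the corresponding $z$ differs from $x^\sharp$ by at most $\varepsilon$ in each coordinate. Therefore $\ell_e(z)\le\ell_e(x^\sharp)+\varepsilon\le\varepsilon$. Since $\ell_e$ is affine, the bound extends to the product of the convex hulls. $\square$

Put $v_i(z)=0$ for $i\in H$. For $i\notin H$ put

$$v_i(z)=\max\Big\{(|z_i|-B)_+,\ \max_{T\ni i,\ \mathcal K_T\ne\varnothing}\operatorname{dist}_\infty(z_T,\mathcal K_T)\Big\},$$

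where $T$ ranges over $\mathcal T$. For every $e$ and every $z$ with $z_H=\tilde x_H$,

$$\ell_e(z)\le\varepsilon+2B\,1\{e\text{ bad}\}+|a_e|\cdot(v(z)+\delta). \tag{17}$$

For good $e$, this follows from Lemma 4.2 by moving each $z_{T_j}$ to a nearest point of $\mathcal K_{T_j}$. For bad $e$, use $\ell_e(x)\le0$. We have $|z_i-x_i|\le\varepsilon$ on $H$, and $|z_i-x_i|\le2B+v_i(z)+\delta_i$ outside $H$.

### 4.7. Concluding the proof

Define

$$V(t)=\min_{z\in[-B',B']^d}\frac1d\sum_{i\notin H}\big[c_i(t_i,z_i)+\Lambda v_i(z)^r\big],\qquad R(t)=\frac1d\sum_{i\in H}c_i(t_i,\tilde x_i).$$

The function $V$ is determined by $\Gamma$. It is $C$-local with $C$ independent of $d$, because each index lies in at most $\Delta$ listed sets. So Lemma 4.1 applies to $V$. By (C1) and Hölder's inequality,

$$|R(\theta)-R(\theta')|\le K(1+2K)^{r-1}(|H|/d)^{1/r}=o(1).$$

Let $z$ minimize $V(\theta)$ outside $H$, and set $z_H=\tilde x_H$. Multiply (17) by $w_e/d$ and sum over $e$. Hölder's inequality, (C3), (8) and (10) give

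$$\Psi[\theta]\le V(\theta)+R(\theta)+(K+2)\varepsilon+2BW+\Lambda\|\delta\|_r^r+\frac1d. \tag{18}$$

Now let $z^\circ$ be $\tilde x$ with its coordinates outside $H$ clipped to $[-B',B']$. Then $|z^\circ_i|\le|x_i|$ and $|z^\circ_i-x_i|\le\varepsilon+\delta_i$. Moreover $v_i(z^\circ)\le\delta_i$ outside $J_1$, and $v_i(z^\circ)\le2B'$ on $J_1$. By (C1) and (8),

$$V(\theta')+R(\theta')\le\Psi[\theta']+K(1+2K)^{r-1}(\varepsilon+\|\delta\|_r)+\Lambda\|\delta\|_r^r+\Lambda(2B')^r\frac{|J_1|}d+\frac1d. \tag{19}$$

Combine (18) and (19), and use Lemma 4.1, (11), (13) and (16). We obtain

$$\lim E(\Psi[\theta]-\Psi[\theta'])_+\le\big(K+13+3K(1+2K)^{r-1}\big)\varepsilon.$$

Since $\varepsilon$ was arbitrary, (6) follows. $\square$

## 5. Proof of Theorem 1

The Helly property supplies the multipliers required by (C3). Let $\ell_e\le0$, $e\in\mathcal E$, be all the linear inequalities valid on $\mathcal M$ that have between $1$ and $k$ nonzero coefficients.

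**LEMMA 5.1.** *Let $\mathcal M$ have box Helly number at most $k$, and let $1\le r<\infty$. Then these inequalities define $\mathcal M$. If $0<F'<\Phi_r[\theta]$, there are finitely supported $w_e\ge0$ with $\|\sum_ew_e|a_e|\|_{r'}=1$ and*

$$\frac1d\sum_ew_e\ell_e(z)\ge F'-\|\theta-z\|_r\qquad\text{for all }z.$$

**PROOF.** Suppose that $\delta\in\mathbb R^d_+$ satisfies $\ell_e(\theta)\le|a_e|\cdot\delta$ for all $e$. On any $k$ coordinates, the box $\prod_i[\theta_i-\delta_i,\theta_i+\delta_i]$ then cannot be strictly separated from the projection of $\mathcal M$. By the Helly property, every slight enlargement of the box meets $\mathcal M$. Since $\mathcal M$ is closed, so does the box itself. Taking $\delta=0$ proves the first claim.

It also follows that the compact convex set $\{\delta\ge0:\|\delta\|_r\le F'\}$ contains no such $\delta$. By compactness and separation, there are finitely supported $w_e\ge0$ with $\sum_ew_e(\ell_e(\theta)-|a_e|\cdot\delta)>0$ throughout this set. Normalize $w$ as stated and optimize over $\delta$. This gives $d^{-1}\sum_ew_e\ell_e(\theta)\ge F'$. Hölder's inequality extends the bound to all $z$. $\square$

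Put $F=\Phi_r[\theta]$. We have $s^r\ge F^r+rF^{r-1}(s-F)$ for $s\ge0$. So if $F'$ is close enough to $F$, any nearest point and the multipliers $rF^{r-1}w_e$ satisfy the last inequality of (C3) for the cost $\|\theta-z\|_r^r$. If $F=0$, take $w=0$.

*Step 1: a pilot estimate.* By scaling, let $\sigma=1$. We may use randomized estimates, since averaging over the randomization does not increase the risk.

Let $\xi'$ be an independent standard Gaussian vector. Then $Y+\xi'$ and $Y'=Y-\xi'$ are independent $N(\theta,2I_d)$ vectors. Let $\theta^0$ be $Y+\xi'$ rounded to $\mathbb Z^d$. Put $\vartheta=\theta-\theta^0$, and let $\vartheta^B$ be $\vartheta$ clipped coordinatewise to $[-B,B]$.

Uniformly in $d$ and $\theta$, each moment of $\|\vartheta\|_r$ is bounded, and $E\|\vartheta-\vartheta^B\|_r\to0$ as $B\to\infty$. Given $\theta^0$, we observe $Y'-\theta^0\sim N(\vartheta,2I_d)$.

Let $x^0$ be a point of $\mathcal M$ nearest to $\theta^0$, and let $F_0=\Phi_r[\theta^0]$. In Steps 2 and 3 we assume $r>1$ and fix a large threshold $A$.

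*Step 2: the case $F_0>A$.* Let $y$ be the norming vector of $\theta^0-x^0$, so that $\|y\|_{r'}=1$ and $d^{-1}y\cdot(\theta^0-x^0)=F_0$. The optimality of $x^0$ gives $y\cdot(x-x^0)\le0$ on $\mathcal M$. The modulus of smoothness of $L_r$ is $O(t^s)$ with $s=\min(r,2)$ [14, Section 1.e]. These two facts yield

$$0\le\Phi_r[\theta]-F_0-d^{-1}y\cdot\vartheta\le C_rA^{1-s}\|\vartheta\|_r^s.$$

We use the estimate $F_0+d^{-1}y\cdot(Y'-\theta^0)$. Its conditional standard deviation is at most $\sqrt2\,d^{-\min(1/2,\,1/r)}$.

*Step 3: the case $F_0\le A$.* Let $G=\Phi_r[\theta^0+\vartheta^B]$, so that $G\le A+B$. Then $G^r$ is the value of the program with costs $|\vartheta_i^B-x_i|^r$ and feasible set $\mathcal M-\theta^0$.

Use the parameters $t_i=1/(1+e^{-\vartheta_i})\in(0,1)$. Since $\vartheta_i^B$ is a Lipschitz function of $t_i$, (C1) holds. The solution has norm at most $A+2B$, and Lemma 5.1 gives the rest of (C2) and (C3). The constant $K$ depends only on $A,B,r$.

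To check (N), note that each power of $t$ is a bounded, uniformly continuous function $\phi$ of $\vartheta\in\mathbb R$. It is uniformly approximated by $\phi*\kappa$, for a kernel $\kappa$ whose Fourier transform is smooth and compactly supported. Such a kernel equals $\kappa'*N(0,2)$ with $\kappa'$ integrable. So $g=\phi*\kappa'$ is a bounded function of the required kind.

Theorem 2 now estimates $G^r$ with risk $o(1)$, uniformly in $\theta$, $\theta^0$ and $\mathcal M$. The $r$th root of the positive part of this estimate does the same for $G$. Finally, $|G-\Phi_r[\theta]|\le\|\vartheta-\vartheta^B\|_r$.

Steps 2 and 3 together give a risk of at most

$$C_rA^{1-s}+E\|\vartheta-\vartheta^B\|_r+o(1).$$

Letting $d\to\infty$ and then $A,B\to\infty$ proves the theorem for $r>1$.

*Step 4: difference constraints with $r=1$.* Here $\mathcal M$ is closed under coordinatewise minima and maxima, and under adding constants. Let $x$ be a point of $\mathcal M$ nearest to $\theta^0+\vartheta^B$. Both $x'=\min(x,x^0+B)$ and $x''=\max(x-B,x^0)$ lie in $\mathcal M$. Since $\vartheta^B\le B$, convexity gives, in each coordinate,

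$$|\theta^0+\vartheta^B-x'|+|\theta^0-x''|\le|\theta^0+\vartheta^B-x|+|\theta^0-x^0|.$$

So $x'$ is also a nearest point. The symmetric argument then produces a nearest point within $B$ of $x^0$ in every coordinate.

Hence the program with costs $|\theta^0_i-x^0_i+\vartheta^B_i-x_i|$ and feasible set $\mathcal M-x^0$ is $(2,1,K)$-regular, with $K$ depending only on $B$. Step 3 applies to it for every value of $F_0$. $\square$

**PROOF OF THE COROLLARY.** Partition the cube into $d=h^{-D}$ cells of side $h\sim\varepsilon n^{-1/(2\beta+D)}$. Replacing $f$ by its cell averages changes the distance by $O(h^\beta)$.

Cell averaging preserves monotonicity and contracts $L_r$. So the new distance equals the distance from the vector of averages to the monotone cone of the grid. That vector is observed as in (1), with $\sigma=(nh^D)^{-1/2}$.

By Theorem 1, the risk is at most $C(\varepsilon^\beta+\varepsilon^{-D/2}\varepsilon_d)\,n^{-\beta/(2\beta+D)}$. Let $n\to\infty$ and then $\varepsilon\to0$. $\square$

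## 6. Proof of Theorem 3

Both lower bounds use a standard fact. Suppose that two priors give laws of the observation at total variation distance at most $1/2$. If the functional is at most $F$ under the first prior and at least $F+g$ under the second, then the minimax risk is at least $g/8$.

Our priors come from iterating Shamir's secret sharing scheme [18] on a tree.

### 6.1. A code on a tree

Let $q_i=2^{i+3}$, and take a tree of height $L$ with its leaves at level $0$. A node $v$ at level $i\ge1$ has children $v_t$ indexed by the elements $t$ of the field $\mathbb F_{q_{i-1}}$. There are $m=q_0\cdots q_{L-1}$ leaves.

A node at level $i$ carries a symbol in $\mathbb F_{q_i}$. Fix an injection $s\mapsto(\alpha_s,\beta_s)$ from $\mathbb F_{q_i}$ into $\mathbb F_{q_{i-1}}^2$. We say that the polynomials $P(t)=\alpha_st^2+\beta_st+\gamma$ *encode* $s$.

Symbols are generated from the root down. Each internal node independently picks a uniform polynomial $P$ encoding its symbol, and gives $v_t$ the symbol $P(t)$. Let $\omega$ be the word at the leaves, and let $1_\omega\in\{0,1\}^{8m}$ list the indicators of its symbols. Write $\mathcal C_s$ for the set of words that can arise from the root symbol $s$.

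Suppose that $a\sigma1_\omega$ is observed as in (1). Let $Q^i_s$ be the law of the observations below a node at level $i$ with symbol $s$. Let $\bar Q^i$ be its average over $s$, and put $\delta_i=\max_s\|Q^i_s-\bar Q^i\|$ in the variation norm.

Expand $\bigotimes_tQ^{i-1}_{P(t)}$ around $\bigotimes_t\bar Q^{i-1}$ and average over $P$. The first-order terms vanish, because each $P(t)$ is uniform. With $q=q_{i-1}$ and $q\delta_{i-1}\le1$, this gives

$$\delta_i\le2\big[(1+\delta_{i-1})^q-1-q\delta_{i-1}\big]\le2(q\delta_{i-1})^2.$$

Thus $u_i=8q_i^2\delta_i$ satisfies $u_i\le u_{i-1}^2$ whenever $u_{i-1}\le1$. Fix an absolute constant $a>0$ so small that $u_0\le1/2$. Then, for every $L$, the root symbols $0$ and $1$ give laws at total variation distance less than $1/2$.

### 6.2. A linear system for the code

Introduce nonnegative variables $z_{v,s}$ for nodes and symbols, and $z_{v,P}$ for internal nodes and encoding polynomials. Impose

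$$z_{v,s}=\sum_{P\text{ encodes }s}z_{v,P},\qquad z_{v_t,s}=\sum_{P:\,P(t)=s}z_{v,P},\qquad z_{\rm root,0}=\sum_sz_{{\rm root},s}=1.$$

Each $z_{v,\cdot}$, indexed by symbols, is then a probability vector. A node at level $i$ contributes $O(q_{i-1}^3)$ terms, and there are $m/(q_0\cdots q_{i-1})$ such nodes. So the system has $O(m)$ terms in all.

Every $\omega\in\mathcal C_0$ gives a solution whose leaf part is $1_\omega$. In contrast, let $\omega\in\mathcal C_1$ arise from symbols $s(v)$. For a solution $z$, put $D_v=1-z_{v,s(v)}$, so that $D_{\rm root}=1$.

Distinct polynomials of degree at most two agree at no more than two points. Hence, for $v$ at level $i$, the average of $D$ over its children is at least $(1-2/q_{i-1})D_v$. Since $\prod_i(1-2/q_i)\ge1/2$, every solution satisfies

$$\sum_{\text{leaves }v}z_{v,\omega(v)}\le m/2\qquad(\omega\in\mathcal C_1). \tag{20}$$

Now introduce partial sums, and chains of copies for repeated variables. The system becomes $O(m)$ equations of the forms $u+v=t$, $u=t$ and $u=1$, with each variable occurring at most three times. All variables lie in $[0,1]$.

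Replace $u+v=t$ by the pair $u+v+t'=1$, $t+t'=1$, with a new variable $t'\ge0$. Treat $u=t$ in the same way. We arrive at

$$z\ge0,\qquad Az=\mathbf 1, \tag{21}$$

where $A$ is a $0/1$ matrix with $O(m)$ rows and columns, and at most three ones in each row and column. We keep one designated copy of each leaf variable.

### 6.3. The two sets

For (a), let $d$ be the number of variables in (21), so that $d\asymp m$. Obtain $\mathcal M$ from the solution set by multiplying the leaf variables by $a\sigma$ and all other variables by $a\sigma m/(4d)$. Take $\theta=(a\sigma1_\omega,0)$.

If $\omega\in\mathcal C_0$, then $\Phi_r[\theta]\le a\sigma m/(4d)$. If $\omega\in\mathcal C_1$, then (20) gives $\Phi_r[\theta]\ge\Phi_1[\theta]\ge a\sigma m/(2d)$. Section 6.1 completes the proof of (a).

For (b), append to $A$ the $8m$ rows that select the leaf variables. Call the resulting matrix $A^+$, and let $d\asymp m$ be its number of rows. The cone $\mathcal M=\{x:(A^+)^\top x\le0\}$ has box Helly number at most $4$, by example (iii). By duality,

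$$d\,\Phi_1[\theta]=\max\{\theta\cdot A^+z:\ z\ge0,\ A^+z\le\mathbf 1\}.$$

Take $\theta=(T\mathbf 1,a\sigma1_\omega)$. The feasible set is compact. So, as $T\to\infty$, the quantity $d\,\Phi_1[\theta]-T(d-8m)$ tends to the maximum of $a\sigma\sum_vz_{v,\omega(v)}$ over (21). This limit equals $a\sigma m$ on $\mathcal C_0$ and is at most $a\sigma m/2$ on $\mathcal C_1$.

For large $T$, the two priors are thus separated by a constant multiple of $\sigma$. The first block of coordinates carries no information about $\omega$, so Section 6.1 applies again. $\square$

## 7. Proof of Theorem 4

We start from a random code whose noisy words cannot be told apart from noisy uniform words. We then express closeness to this code by covering constraints of bounded length.

The extra variables are indexed by random tests, which any fixed word passes with high probability. Four such tests can be coupled so that passing all of them turns agreement on a few coordinates into global agreement. There are very many tests, but a subinterval of $[0,1]$ has room for all of them.

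### 7.1. The code

Let $m=2^j$, and let $P_\omega=N(\rho\omega,I_m)$ for $\omega\in\{\pm1\}^m$, with $\rho=1/7$. Let $\bar P$ be the uniform mixture of these laws. Draw $M=\lceil e^{m/16}\rceil$ independent uniform words.

As in the soft covering argument of Wyner [20], the expected $\chi^2$-divergence of their mixture from $\bar P$ is at most

$$M^{-1}\big(1+E\tanh^2(\rho Y_1)\big)^m\le M^{-1}\big(1+\rho^2(1+\rho^2)\big)^m\le e^{-m/32},$$

where $Y\sim\bar P$. Fix a list $\mathcal C_j$ of $M$ words that meets this bound, and put

$$\mathcal C_j'=\{\omega'\in\{\pm1\}^m:\ \omega\cdot\omega'\le m/2\text{ for all }\omega\in\mathcal C_j\}.$$

By Hoeffding's inequality, $\mathcal C_j'$ has uniform measure at least $1-Me^{-m/8}$. So the total variation distance between the mixtures over $\mathcal C_j$ and $\mathcal C_j'$ tends to zero as $j\to\infty$. By adding noise, the same holds uniformly for $0<\rho\le1/7$.

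### 7.2. Four coupled tests

Let $\mu$ be an integer, and put $\mu_l=2^l\mu$ and $\delta=\sum_{l\ge0}e^{-\sqrt{\mu_l}/8}$. We take $\mu$ so large, depending only on $r$, that

$$\delta^{1/r}\le\frac1{64\mu},\qquad\sum_{l\ge0}\mu_l^{-1/4}\le0.1,\qquad P\{0.9\mu\le\mathrm{Poisson}(\mu)\le2\mu\}\ge\frac34. \tag{22}$$

By a *Poisson vector of size $\nu$* we mean a vector of $m$ independent Poisson variables of mean $\nu/m$.

A *test* is an element $u=(\alpha_0,\dots,\alpha_{L-1})$ of the countable set $(\mathbb Z^m)^L$. The length $L=L(j)$ is chosen below. Let $\pi$ be the law under which the $\alpha_l$ are independent, each being the difference of two independent Poisson vectors of size $\mu_l$.

A word $\omega$ *fails* $u$ if $\alpha_l\cdot\omega>\mu_l^{3/4}$ for some $l$. Under $\pi$, the variable $\alpha_l\cdot\omega$ is a difference of two independent Poisson variables of mean $\mu_l$. Its moment generating function at $\lambda\in[0,1]$ is at most $e^{2\mu_l\lambda^2}$. Taking $\lambda=\mu_l^{-1/4}/4$ gives

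$$\pi\{u:\omega\text{ fails }u\}\le\delta\qquad\text{for every }\omega. \tag{23}$$

Fix $\omega'\in\mathcal C_j'$. Draw independent Poisson vectors $N_0$ of size $\mu$, and $N_l',N_l''$ of size $\mu_l$ for $l<L$. With $\circ$ denoting the coordinatewise product, put

$$N_{l+1}=N_l'+N_l'',\qquad\alpha_l'=\omega'\circ(N_l-N_l'),\qquad\alpha_l''=\omega'\circ(N_l-N_l'').$$

We form four tests. The tests $u^1,u^2$ use $\alpha_l'$ and $\alpha_l''$, respectively, at the even levels. The tests $u^3,u^4$ use them at the odd levels. All remaining entries are drawn independently, as under $\pi$.

Within one test, different levels involve disjoint groups of the independent Poisson vectors. The coordinates of each difference are independent and symmetric. Hence *each $u^i$ has law $\pi$, whatever $\omega'$ is.*

Write $\rho_l(\omega)=(\omega'\circ N_l)\cdot\omega/\mu_l$. Call the draw *valid* if

$$0.9\mu\le\sum_cN_{0,c}\le2\mu\qquad\text{and}\qquad\rho_L(\omega)<0.8\ \text{ for all }\omega\in\mathcal C_j.$$

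As $L\to\infty$, $\rho_L(\omega)$ converges in probability to $\omega\cdot\omega'/m\le1/2$. We can therefore fix $L$ so that, for every $\omega'\in\mathcal C_j'$, the draw is valid with probability at least $1/2$.

**LEMMA 7.1.** *For a valid draw and any $\omega\in\mathcal C_j$, either $\omega_c\ne\omega_c'$ for some $c$ with $N_{0,c}>0$, or $\omega$ fails one of $u^1,\dots,u^4$.*

**PROOF.** Suppose neither holds. Agreement on the support of $N_0$ gives $\rho_0(\omega)\ge0.9$. Adding the inequalities $\alpha_l'\cdot\omega\le\mu_l^{3/4}$ and $\alpha_l''\cdot\omega\le\mu_l^{3/4}$ gives $\rho_{l+1}(\omega)\ge\rho_l(\omega)-\mu_l^{-1/4}$. By (22), $\rho_L(\omega)\ge0.8$, which contradicts validity. $\square$

### 7.3. The cone

Fix three disjoint closed intervals $J_0,J_1,J_2\subset(1/2,1)$ of length $1/16$. They will select the scale $j$ at which constraints are active.

For each $j$, cut $[0,1/4]$ into $2m$ cells of length $h=1/(8m)$, indexed by pairs $(c,\pm1)$. Let $I_{c,\pm1}$ be the middle half of the corresponding cell. Also enumerate the tests, and fill $[1/4,1/2]$ with consecutive intervals $I_u$ of length $\pi(u)/4$.

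Let $\mathcal M$ consist of all $g\in C[0,1]$ such that

$$\sum_cN_{0,c}\,g(t_c)+\sum_{i=1}^4g(t_i')+\sum_{i=0}^2j^{-i}g(t_i'')\ge0 \tag{24}$$

for every $j\ge1$, every $\omega'\in\mathcal C_j'$, every valid draw, and all points $t_c\in I_{c,\omega_c'}$, $t_i'\in I_{u^i}$, $t_i''\in J_i$. This is a closed convex cone of the form (5), with $k=2\mu+7$.

### 7.4. The signals

Let $\varphi_{c,\pm1}$ be rescaled copies of one smooth bump with values in $[0,1]$. Each is supported inside its cell and equals $1$ on $I_{c,\pm1}$. Let $\chi_0,\chi_1,\chi_2$ be fixed smooth functions with disjoint supports in $(1/2,1)$, with $\chi_i=1$ on $J_i$. Put $a=bh^\beta$ and

$$f_\omega=a\sum_c\varphi_{c,-\omega_c}+(bj^{-2}-a)\chi_0-2bj^{-1}\chi_1+b\chi_2.$$

If $b>0$ is small enough, all these functions belong to $\Sigma$.

In a constraint (24) of scale $j'$, the last sum evaluated at $f_\omega$ equals

$$b(1/j'-1/j)^2-a. \tag{25}$$

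This is $-a$ for $j'=j$. For large $j$ it is nonnegative for all $j'\ne j$, because then $h^\beta\le(j(j+1))^{-2}$.

*Step 1: words of $\mathcal C_j$ are close to the cone.* Let $\omega\in\mathcal C_j$. By (23), the intervals $I_u$ of the tests failed by $\omega$ have total length at most $\delta/4$. Taking the closure of their union adds only countably many points. So there is a continuous $\psi\ge0$ that equals $1$ on these intervals and has $\|\psi\|_{L_r}^r\le\delta$.

Let $g=f_\omega+a\psi$, which is nonnegative on $[0,1/2]$. By (25), it satisfies all constraints of scale $j'\ne j$. At scale $j$, Lemma 7.1 shows that the first two sums in (24) total at least $a$. Thus $g\in\mathcal M$, and by (22),

$$\operatorname{dist}_{L_r}(f_\omega,\mathcal M)\le a\delta^{1/r}\le\frac a{64\mu}.$$

*Step 2: words of $\mathcal C_j'$ are far from the cone.* Let $\omega'\in\mathcal C_j'$ and $g\in\mathcal M$, and put $\Delta=|g-f_{\omega'}|$. For a valid draw associated with $\omega'$, the left side of (24) equals $-a$ at $f_{\omega'}$. Therefore

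$$\sum_cN_{0,c}\Delta(t_c)+\sum_{i=1}^4\Delta(t_i')+\sum_{i=0}^2\Delta(t_i'')\ge a\,1\{\text{the draw is valid}\}.$$

Average over the draw, with all points uniform in their intervals. Each $u^i$ has law $\pi$, so each $t_i'$ is uniform on $[1/4,1/2]$. We obtain

$$16\mu\int_0^{1/4}\Delta+16\int_{1/4}^{1/2}\Delta+16\int_{1/2}^1\Delta\ge\frac a2.$$

It follows that $\operatorname{dist}_{L_r}(f_{\omega'},\mathcal M)\ge a/(32\mu)$.

*Step 3: the choice of scale.* Restricted to the family $\{f_\omega\}$, model (2) is equivalent to observing $N(\rho\omega,I_m)$, with

$$\rho^2=\tfrac12a^2n\|\varphi_{c,1}\|_{L_2}^2\le\tfrac12b^2nh^{2\beta+1}.$$

Take the smallest $j$ for which the right side is at most $1/49$. Then $j\to\infty$ with $n$, and $a\asymp n^{-\beta/(2\beta+1)}$.

By Section 7.1, for large $n$ the uniform priors on $\mathcal C_j$ and $\mathcal C_j'$ give laws at total variation distance at most $1/2$. By Steps 1 and 2, their distances to $\mathcal M$ are separated by $a/(64\mu)$. The minimax risk is therefore at least $a/(512\mu)$. $\square$
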